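# The Unique Information of a Random Distribution: A Sharp Threshold for Optimizers with Full Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unique information $UI(T:X\setminus Y)$ of Bertschinger et al. is the value of a convex optimization problem over a polytope $\Delta_P$. We determine how likely this problem is to have a solution in the interior of $\Delta_P$ when $P$ is drawn uniformly from the probability simplex. We assume that $|\mathcal X|$ and $|\mathcal Y|$ tend to infinity with bounded ratio, and that $|\mathcal T|$ lies between two fixed positive powers of $N=|\mathcal X||\mathcal Y|$. The probability of an interior optimizer then jumps from zero to one at $|\mathcal T|\sim\frac12N\log N$, with a Gumbel law in the transition window. For $|\mathcal T|\ge N^{1-o(1)}$, the optimizer is unique with high probability, and its $(X,Y)$-marginal is approximated, entry by entry, by a truncated covariance matrix. For $|\mathcal T|$ proportional to $N$, we obtain limit formulas for the size of its support and for the shared information.

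*Keywords:* information decomposition, unique information, random distribution, sharp threshold.

## 1. Introduction

Let $T,X,Y$ be random variables with finite state spaces $\mathcal T,\mathcal X,\mathcal Y$ and joint distribution $P$. Denote by $\Delta_P$ the polytope of distributions that agree with $P$ on the pairs $(T,X)$ and $(T,Y)$. Bertschinger et al. [2] defined the unique and the shared information by
$$UI(T:X\setminus Y)=\min_{Q\in\Delta_P}I_Q(T:X|Y),\qquad SI=I(T:X)-UI(T:X\setminus Y).$$
An *optimizer* is a distribution that attains this minimum. Equivalently, it minimizes $I_Q(T:X,Y)$.

Rauh, Schünemann and Jost [12] studied the uniqueness and the support of optimizers. For binary $T$, they showed that an optimizer with full support forces one of the two unique informations to vanish. They also sampled $P$ uniformly and counted how often the optimum is interior. With $T$ binary and $|\mathcal X|=|\mathcal Y|$, the frequency fell from 47.8% at six states to 29.1% at twenty [12, Section 4.3]. Huang [7] derived the exact algebraic condition for an interior optimum in the all binary case, and extended several results of [12] to binary sources with an arbitrary target. Optimality conditions and algorithms for general alphabets are given in [1, 10]. The Gaussian problem has a closed form solution [9, 13]. We know of no result that describes the optimizer of a typical distribution on large alphabets.

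Here we let the target grow as well, and ask:

1. How many states does $T$ need before a typical optimizer lies in the interior of $\Delta_P$?
2. What does a typical optimizer look like before this happens?

Write $n=|\mathcal T|$, $m=|\mathcal X|$, $k=|\mathcal Y|$ and $N=mk$. Logarithms are natural. All asymptotic statements are made under the following assumption.

**(A)** $P$ is uniformly distributed on the simplex, $k\to\infty$, the ratio $m/k$ stays bounded away from $0$ and $\infty$, and $k^{\epsilon_0}\le n\le k^{1/\epsilon_0}$ for some fixed $\epsilon_0>0$.

### Summary of results and outline

The answer to the first question is Theorem 6.1. Under (A), if $n=\frac N2\big(\log N-\frac12\log\log N+s\big)$, then
$$\Pr(\text{some optimizer lies in the interior of }\Delta_P)=\exp\Big(-\frac{e^{-s}}{2\sqrt\pi}\Big)+o(1).$$
For $m=k$, the threshold is $n\sim k^2\log k$.

Section 2 recalls the optimality conditions, and Section 3 collects estimates for the marginals of $P$.

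Section 4 excludes interior optimizers, with probability tending to one, when $n\le k^{2-\epsilon}$.

Section 5 answers the second question for $n\ge k^{2-o(1)}$. With high probability the optimizer is unique, and its $(X,Y)$-marginal approximately solves a quadratically regularized transport problem in the sense of [3, 11]. The error is controlled in every entry, which is necessary for deciding whether any entry vanishes.

Section 6 derives the threshold. It also gives the limits of the support size and of $n\cdot SI$ when $n/N$ has a positive finite limit. Section 7 evaluates these limits, and Section 8 lists the cases that remain open.

## 2. Optimality conditions

Almost surely $P$ has full support. The interior of $\Delta_P$ then consists of its elements with full support. Put $p_t=P(T=t)$. For positive numbers $v_t(x),w_t(y)$, let
$$G(x,y)=\sum_tp_tv_t(x)w_t(y).$$
Every $Q\in\Delta_P$ satisfies
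$$I_Q(T:X,Y)=\mathbb E_P\log\big(v_T(X)w_T(Y)\big)+\sum_{x,y}Q(x,y)\Big[D\Big(Q(T|x,y)\,\Big\|\,\frac{p_Tv_T(x)w_T(y)}{G(x,y)}\Big)-\log G(x,y)\Big].\tag{1}$$
The first term does not depend on $Q$. This gives the following form of the known optimality conditions (cf. [10]).

**Lemma 2.1.** *Suppose that $Q(t,x,y)=p_tq(x,y)v_t(x)w_t(y)$ belongs to $\Delta_P$, and that $G\le1$, with equality on the support of $q$. Then $Q$ is an optimizer. Every optimizer $Q'$ satisfies $Q'(t,x,y)=p_tQ'(x,y)v_t(x)w_t(y)$.*

*Proof.* The sum in (1) is non-negative on $\Delta_P$, and it vanishes at $Q$. It vanishes at $Q'$ only if $G(x,y)=1$ and $Q'(t|x,y)=p_tv_t(x)w_t(y)$ whenever $Q'(x,y)>0$. ∎

Conversely, at an optimizer $Q$ with full support, the matrices $(Q(t|x,y))_{x,y}$ have rank one [12, Remark 3.2]. Hence $Q(t|x,y)=p_tv_t(x)w_t(y)$ with $v,w>0$ and $G\equiv1$.

## 3. The marginals of a random distribution

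An event has *overwhelming probability* if, for each fixed $\ell$, it fails with probability at most $k^{-\ell}$ for large $k$. Following [6], we write $A\prec B$ or $A=O_\prec(B)$ if, for each $\epsilon>0$, the bound $|A|\le k^\epsilon B$ has overwhelming probability. Such bounds hold simultaneously for polynomially many indices.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Further, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_\infty$ the largest absolute entry, $\langle\cdot\rangle$ the average of the entries, and $\circ$ the entrywise product. The all-ones matrix is $J$. The orthogonal projections onto vectors with sum zero are $\Pi_X$ and $\Pi_Y$.

Define
$$\alpha_t(x)=mP(x|t)-1,\quad\beta_t(y)=kP(y|t)-1,\quad\delta(x)=mP(x)-1,\quad\delta'(y)=kP(y)-1.$$
These vectors have sum zero, and $\delta=\sum_tp_t\alpha_t$, $\delta'=\sum_tp_t\beta_t$.

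**Convention.** If $(f_t)_t$ is a family of vectors, then $f$ denotes the matrix with columns $\sqrt{p_t}f_t$. For example, $\alpha\beta^\top=\sum_tp_t\alpha_t\beta_t^\top$. The matrix $f\circ g$ belongs to the family $(f_t\circ g_t)_t$.

Put
$$V_t=\sqrt N\alpha_t\beta_t^\top,\qquad Z=\frac1{\sqrt n}\sum_tV_t,\qquad F_X=k\alpha\alpha^\top-\Pi_X,\qquad F_Y=m\beta\beta^\top-\Pi_Y.$$
The rows and columns of $Z$ sum to zero.

We realize $P$ by normalizing independent standard exponential variables $E_{txy}$. Let $R_t(x)=\sum_yE_{txy}$ and $S_t=\sum_xR_t(x)$, so that $\alpha_t=mR_t/S_t-1$. The pairs $(\alpha_t,\beta_t)$ are i.i.d. and independent of $(S_t)_t$, hence of $p$. Their law is invariant under separate permutations of $\mathcal X$ and $\mathcal Y$.

**Lemma 3.1.** *We have $\mathbb E\alpha_t\alpha_t^\top=m\Pi_X/(N+1)$ and $\mathbb E\beta_t\beta_t^\top=k\Pi_Y/(N+1)$. The products $\alpha_t(x)\beta_t(y)$, $\alpha_t(x)\alpha_t(x')\beta_t(y)$ and $\alpha_t(x)\beta_t(y)\beta_t(y')$ have mean zero. The covariance of $V_t$ is $\gamma\,\Pi_X\otimes\Pi_Y$, where*
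$$\gamma=\frac{N^2(N+6)}{(N+1)(N+2)(N+3)}=1+O(N^{-2}).$$

*Proof.* The first claim is the covariance formula for Dirichlet distributions. Each of the three products contains an index that occurs only once on its side. The mean does not depend on this index, and the sum over it vanishes. In the same way, symmetry and vanishing sums force the covariance of $V_t$ to be a multiple of $\Pi_X\otimes\Pi_Y$.

The variables $S_t\alpha_t(x)$ and $S_t\beta_t(y)$ are linear forms in the centered exponentials. Their coefficient vectors $u,u'$ are orthogonal, with
$$\|u\|^2=N(m-1),\qquad\|u'\|^2=N(k-1),\qquad\sum_iu_i^2u_i'^2=N(m-1)(k-1).$$
The fourth cumulant of an exponential variable is $6$. Therefore
$$\mathbb ES_t^4\cdot\mathbb E\alpha_t(x)^2\beta_t(y)^2=N(N+6)(m-1)(k-1).$$
Now use $\mathbb ES_t^4=N(N+1)(N+2)(N+3)$. ∎

**Lemma 3.2.** *Under (A), the following hold.*

1. *$\|\alpha_t\|_\infty,\|\beta_t\|_\infty\prec k^{-1/2}$, $\;np_t-1\prec k^{-1}$, and $\|\delta\|_\infty,\|\delta'\|_\infty\prec(kn)^{-1/2}$.*
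2. *$\|Z\|_\infty\prec1$, $\;\|Z\|\prec\sqrt k+k/\sqrt n$, and $\|\sqrt{Nn}\,\alpha\beta^\top-Z\|_\infty\prec k^{-1}$.*
3. *$\|Z\beta_t\|_\infty,\|Z^\top\alpha_t\|_\infty\prec1+\sqrt{k/n}$.*
4. *$\|F_X\|,\|F_Y\|\prec\sqrt{k/n}+k/n+1/N$. The same holds with the weights $1/n$ in place of $p_t$.*
5. *The sums $\sum_tp_t\alpha_t(x)\alpha_t(x')\beta_t(y)$ and $\sum_tp_t\alpha_t(x)\beta_t(y)\beta_t(y')$ are $\prec k^{-3/2}n^{-1/2}$.*
6. *The empirical distribution of the entries of $Z$ converges in probability to the standard normal distribution, together with its second moment.*

*Proof.* The bounds on $\alpha_t,\beta_t,p_t$ follow from the tail bounds $R_t(x)-k\prec\sqrt k$ and $S_t-N\prec k$ for Gamma variables, and from their analogue for column sums.

For the other bounds we condition on $p$ and use Bernstein's inequality [14]. Let $Y_t$ be independent centered scalars, or matrices of polynomial size. If $\|Y_t\|\le b$ and $\|\sum\mathbb EY_tY_t^\top\|,\|\sum\mathbb EY_t^\top Y_t\|\le v$, then $\|\sum Y_t\|\prec\sqrt v+b$. Our summands are bounded by a power of $k$. Truncating them on an event of overwhelming probability changes their moments negligibly, so a bound $\|Y_t\|\prec b$ suffices.

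The scalar bounds in 1, 2 and 5 now follow from Lemma 3.1. For $\|Z\|$, take $b=k/\sqrt n$ and $v=O(k)$. For 4, take $b=k/n$ and $v\prec k/n$.

For 3, write $(Z\beta_t)(x)=\sum_sn^{-1/2}(V_s\beta_t)(x)$. Each term is $\prec\sqrt{k/n}$. Given $\beta_t$, the terms with $s\ne t$ are independent and centered, with total variance at most $\gamma\|\beta_t\|^2\prec1$.

For 6, the entries of $V_t$ have fourth moments $\prec1$, and distinct entries have covariance $O(1/k)$. By Lyapunov's theorem, any two distinct entries of $Z$ are asymptotically independent standard normal variables. Moreover, $\mathbb EZ_{xy}^4=O(1)$. Chebyshev's inequality and truncation give the claim. ∎

## 4. The case of small $T$

If $n<\min\{m,k\}$, an optimizer with full support is never unique [12, Theorem 3.6]. For polynomially growing $n$, such an optimizer typically does not exist, and this remains true almost up to $n=N$.

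**Theorem 4.1.** *Assume (A) and $n\le k^{2-\epsilon}$ for a fixed $\epsilon>0$. With probability tending to one, no optimizer has full support.*

*Proof.* Put $\eta=1/(k\sqrt n)$ and $\vartheta=k^{-1/2}+n^{-1/2}$. Both $n\eta$ and $\vartheta$ are bounded by negative powers of $k$.

Apply (1) with $v_t(x)=P(t|x)/p_t$ and $w_t(y)=P(t|y)/p_t$. The first term becomes $I(T:X)+I(T:Y)$, and
$$G(x,y)=1+\frac{(\alpha\beta^\top)_{xy}-\delta(x)\delta'(y)}{(1+\delta(x))(1+\delta'(y))}=1+O_\prec(\eta).$$
Hence $SI\le\log\max G\prec\eta$.

Now suppose that an optimizer has full support. Let $v,w$ be its factors, so that $G\equiv1$. Define
$$Q_0(t,x,y)=p_tP(x|t)P(y|t),\qquad\tilde Q(t,x,y)=p_tv_t(x)w_t(y)P(x)P(y).$$
Then $\tilde Q$ is a probability distribution with $\tilde Q(x,y)=P(x)P(y)$. Under $\tilde Q$, the variables $X$ and $Y$ are also independent given $T$. By (1) and the chain rule,
$$SI=D(Q_0\|\tilde Q)=D(p\|\tilde p)+\sum_tp_td_t,$$
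where $\tilde p$ is the $T$-marginal of $\tilde Q$ and
$$d_t=D\big(P(X|t)\|\tilde Q(X|t)\big)+D\big(P(Y|t)\|\tilde Q(Y|t)\big).$$
In particular, $d_t\prec n\eta$. The divergence dominates the squared Hellinger distance, so $(\sqrt{\tilde p_t}-\sqrt{p_t})^2\prec\eta$, and thus $\tilde p_t\le2p_t$.

Write $m\tilde Q(X|t)=1+\alpha_t+\xi_t$ and $k\tilde Q(Y|t)=1+\beta_t+\zeta_t$. Computing $\sum_{x,y}Z_{xy}\tilde Q(x,y)$ in two ways gives
$$\frac1N\delta^\top Z\delta'=\frac1N\sum_t\tilde p_t(\alpha_t+\xi_t)^\top Z(\beta_t+\zeta_t).\tag{2}$$
By parts 2 and 6 of Lemma 3.2, with probability tending to one,
$$\frac1N\sum_tp_t\alpha_t^\top Z\beta_t=\frac{\langle Z\circ Z\rangle+O_\prec(1/k)}{\sqrt{Nn}}\ge\frac1{2\sqrt{Nn}}.$$
This is of order $\eta$. We show that all other contributions to (2) are smaller by a power of $k$, which is a contradiction. We use $\|Z\|/N\prec\vartheta/k$ throughout.

The left side of (2) is $\prec\vartheta/(kn)\le\vartheta\eta$. By Pinsker's inequality, replacing $p$ by $\tilde p$ in the main term costs $O_\prec(\sqrt\eta\,\vartheta/k)$, and $\sqrt\eta/k\le\eta$.

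Pinsker's inequality also gives $\|\xi_t\|_1,\|\zeta_t\|_1=O(k\sqrt{d_t})$. By Lemma 3.2(3), the terms that are linear in $\xi$ or $\zeta$ are
$$\prec\frac{\sqrt\eta}k\Big(1+\sqrt{k/n}\Big)=\eta\big((n/k^2)^{1/4}+n^{-1/4}\big).$$

Finally, since $\|\alpha_t\|_\infty\le\frac12$, the Hellinger bound gives $\sum_x\min\{\xi_t(x)^2,|\xi_t(x)|\}\le8md_t$. So $\xi_t$ is the sum of two vectors with disjoint supports, one with squared Euclidean norm $O(kd_t)$ and one with $\ell^1$-norm $O(kd_t)$. The same holds for $\zeta_t$. Use $\|Z\|$ for the product of the two Euclidean parts and $\|Z\|_\infty$ for the rest. This gives
$$N^{-1}\xi_t^\top Z\zeta_t\prec\vartheta d_t+d_t^{3/2}.$$
The $\tilde p$-average of these terms is $\prec\eta(\vartheta+\sqrt{n\eta})$. ∎

## 5. The case of large $T$

In this section we assume (A) and $n\ge k^{2-o(1)}$. Put
$$\sigma=\tfrac12\sqrt{N/n},\qquad z=\sigma Z.$$
Then $\sigma\prec1$, and Lemma 3.2 gives
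$$\begin{gathered}\|z\|_\infty\prec1,\qquad\|z\|\prec\sqrt k,\qquad\|\tfrac N2\alpha\beta^\top-z\|_\infty\prec k^{-1},\qquad\|\alpha\beta^\top\|\prec k^{-3/2},\\ \|F_X\|,\|F_Y\|,\|\alpha\|,\|\beta\|\prec k^{-1/2},\qquad\|\delta\|_\infty,\|\delta'\|_\infty\prec k^{-3/2}.\end{gathered}\tag{3}$$
Define the deterministic number $\tau$ by
$$\mathbb E(z_{xy}-\tau)_+=1.$$
Then $\tau\ge-1$ by Jensen's inequality, and $\tau\prec1$. We will show that $c^0=(z-\tau)_+$, taken entrywise, approximates $N$ times the $(X,Y)$-marginal of the optimizer.

### 5.1. A quadratic transport problem

Call an entry $(x,y)$ *heavy* if $z_{xy}-\tau>\frac12$.

**Lemma 5.1.**

1. *$\|c^0-J\|\prec\sqrt k$, and all row and column sums of $c^0-J$ are $\prec\sqrt k$.*
2. *For each $\epsilon>0$, with overwhelming probability, any two rows have at least $k^{1-\epsilon}$ heavy positions in common. The same holds for columns.*
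3. *$\|F_X(c^0-J)\|_\infty,\ \|(c^0-J)F_Y\|_\infty\prec k^{-1/2}$.*

*Proof.* Write each $E_{txy}$ as half the sum of the squares of two standard Gaussian variables, and collect these in a vector $g$. Let $A,B$ have columns $\alpha_t/\sqrt n$ and $\beta_t/\sqrt n$. Then $z=\frac N2AB^\top$. Put $\hat F_Y=mBB^\top-\Pi_Y$.

For two samples, the second marked by a dagger,
$$\alpha_t-\alpha_t^\dagger=m\frac{R_t-R_t^\dagger}{S_t}+(1+\alpha_t^\dagger)\frac{S_t^\dagger-S_t}{S_t}.$$
Restrict $g$ to the set where $\|g\|_\infty\le k^\epsilon$, where $S_t\ge N/2$, and where parts 1–5 of Lemma 3.2 hold with the factor $k^\epsilon$. This set has overwhelming probability. On it, $A$ and $B$ are Lipschitz functions of $g$ in the Frobenius norm, with constant $\prec(kn)^{-1/2}$. Since $\|A\|,\|B\|\prec k^{-1/2}$, the Lipschitz constants are $\prec1$ for $z$ and $c^0$, and $\prec k^{-1}$ for $\hat F_Y$.

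All functions of $g$ considered below are bounded by a power of $k$. By Kirszbraun's theorem, each extends from this set to all $g$ with the same Lipschitz constant and a polynomial bound. This changes its mean negligibly. We then apply Gaussian concentration [4]: a real $L$-Lipschitz function deviates from its mean by more than $sL$ with probability at most $2e^{-s^2/2}$.

1\. We have $\mathbb Ec^0=J$. Apply concentration to $f^\top(c^0-J)f'$, where $f,f'$ run through $\frac14$-nets of the two unit spheres. There are at most $9^{m+k}$ such pairs, which gives the norm bound. Row and column sums have Lipschitz constants $\prec\sqrt k$.

2\. Let $\chi=(z-\tau-\frac12)_+$. Then $\mathbb E\chi_{xy}\ge\frac12$ and $\chi_{xy}\prec1$. From $\mathbb E(\sum_x\chi_{xy})^2\ge m^2/4$ and symmetry, we get $\mathbb E\chi_{xy}\chi_{x'y}\ge\frac14-o(1)$. The sum $\sum_y\chi_{xy}\chi_{x'y}$ has Lipschitz constant $\prec\sqrt k$, so it exceeds $k/5$ with overwhelming probability. Each of its terms is $\prec1$, and the claim follows.

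3\. The entries of $(c^0-J)\hat F_Y$ have equal means, and its rows sum to zero. So these means vanish. Restrict $g$ further so that part 1 holds. Each entry then has Lipschitz constant
$$\prec\|\hat F_Y\|+\|c^0-J\|/k\prec k^{-1/2}.$$
Finally, $\|F_Y-\hat F_Y\|\le m\|B\|^2\max_t|np_t-1|\prec k^{-1}$, so replacing $\hat F_Y$ by $F_Y$ costs $O_\prec(k^{-1/2})$. The argument for $F_X$ is symmetric. ∎

Let $\mathcal C$ be the polytope of non-negative matrices $c$ such that $c/N$ has marginals $P(X)$ and $P(Y)$. Let $\operatorname{pr}$ be the Euclidean projection onto $\mathcal C$. By Lagrange duality,
$$\operatorname{pr}(M)_{xy}=(M_{xy}-\lambda_x-\mu_y)_+$$
for suitable vectors $\lambda,\mu$. Adding a function of $x$ and a function of $y$ to $M$ does not change $\operatorname{pr}(M)$.

**Lemma 5.2.** *Suppose that all rows and columns of a matrix $e$ have $\ell^1$-norm $\prec\sqrt k$. Then $\operatorname{pr}(z+e)=(z+e-\tau-\omega)_+$ with $\|\omega\|_\infty\prec k^{-1/2}$.*

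*Proof.* The representation holds with some $\omega_{xy}=\lambda_x+\mu_y$. Put $d=c^0-(z-\tau-\omega)_+$. By Lemma 5.1(1), by (3) and by the assumption on $e$, all row and column sums of $d$ are $\prec\sqrt k$. Moreover, $d_{xy}$ lies between $0$ and $\omega_{xy}$. At heavy entries, $|d_{xy}|\ge\min\{|\omega_{xy}|,\frac12\}$.

Let $x_+,x_-$ maximize and minimize $\lambda$, and let $y_+,y_-$ do the same for $\mu$. The entry $\omega_{x_+y_-}$ is the smallest in its row and the largest in its column. If it is positive, sum $d$ over that row. If it is negative, sum over that column. In both cases, Lemma 5.1(2) gives $\omega_{x_+y_-}\prec k^{-1/2}$. Likewise, $\omega_{x_-y_+}\prec k^{-1/2}$.

The negative entries of $d$ in row $x_+$ therefore have total $\prec\sqrt k$. So this row has $\ell^1$-norm $\prec\sqrt k$, and the same holds for row $x_-$. Among the common heavy positions of these two rows, there is thus a $y$ with $\omega_{x_+y},\omega_{x_-y}\prec k^{-1/2}$. Hence $\max\lambda-\min\lambda\prec k^{-1/2}$. Subtracting $\omega_{x_-y_+}$ from $\omega_{x_+y_-}$ gives the same bound for $\max\mu-\min\mu$. ∎

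In particular, $c^1=\operatorname{pr}(z)$ satisfies $\|c^1-c^0\|_\infty\prec k^{-1/2}$.

### 5.2. Matrix scaling

We look for the optimal marginal in the compact convex set
$$\mathcal B=\{c\in\mathcal C:\|c-c^1\|_F\le k^{2/3}\}.$$
For $c\in\mathcal B$, put
$$\tilde c=c-J,\qquad K=\tilde c/k,\qquad K'=\tilde c^\top/m,\qquad\theta=k^{-1/2}+\|K\|.$$
Then $K1=\delta$ and $K'1=\delta'$. Since $c\ge0$, the rows of $K$ and $K'$ have $\ell^1$-norm at most $3$. By Lemma 5.1, $\theta\prec k^{-1/3}$ and $\|K\|_F\prec1$. The estimates below are deterministic consequences of the preceding lemmas, so they are uniform in $c$.

As in the algorithm of [1], we rescale the rows and columns of $c$ to fit the marginals of $P(X,Y|t)$.

**Lemma 5.3.** *With overwhelming probability, there are vectors $a_t,h_t\in\mathbb R^{\mathcal X}$ and $b_t,h'_t\in\mathbb R^{\mathcal Y}$, continuous in $c\in\mathcal B$, such that $\kappa_t:=1+\langle a_t\rangle=1+\langle b_t\rangle$ and*
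$$\begin{aligned}(1+a_t)\circ(1+h_t)&=1+\alpha_t,&\kappa_th_t&=\delta+Kb_t,\\(1+b_t)\circ(1+h'_t)&=1+\beta_t,&\kappa_th'_t&=\delta'+K'a_t.\end{aligned}\tag{4}$$
*The distribution*
$$Q_c(t,x,y)=p_t\,\frac{c_{xy}}N\,\frac{(1+a_t(x))(1+b_t(y))}{\kappa_t}$$
*belongs to $\Delta_P$. Moreover,*
$$\|a_t\|_\infty,\|h_t\|_\infty,\|a\|,\|h\|_F\prec k^{-1/2},\qquad\|h\|,\|a-\alpha\|\prec\theta k^{-1/2},\qquad\kappa_t-1\prec\theta/k,$$
*and the same bounds hold for $b,h',\beta$.*

*Proof.* Fix $t$. Given $h_t,h'_t$ with norms at most $k^{-1/4}$, define $a_t,b_t$ by the equations on the left of (4). Then $\|a_t\|,\|b_t\|\prec1$. Consider the map
$$(h_t,h'_t)\mapsto\Big(\frac{\delta+Kb_t}{1+\langle b_t\rangle},\ \frac{\delta'+K'a_t}{1+\langle a_t\rangle}\Big).$$
Its values and its Lipschitz constant are $\prec\theta$. It is therefore a contraction of this set into itself. Its fixed point is continuous in $c$ and satisfies $\|h_t\|,\|h'_t\|\prec\theta$.

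At the fixed point,
$$\frac1k\sum_yc_{xy}(1+a_t(x))(1+b_t(y))=(1+\langle b_t\rangle)(1+\alpha_t(x)),$$
and symmetrically for sums over $x$. Averaging both identities gives $\langle a_t\rangle=\langle b_t\rangle$. They then show that $Q_c\in\Delta_P$.

We have $a_t-\alpha_t=-h_t-a_t\circ h_t$, so $\|a_t-\alpha_t\|,\|b_t-\beta_t\|\prec\theta$. Writing $\kappa_th_t=\delta+K\beta_t+K(b_t-\beta_t)$ gives
$$\|h_t\|_\infty\prec k^{-1/2}+\theta^2\prec k^{-1/2}.$$
The bound on $\|a_t\|_\infty$ follows.

Next, $\kappa_t\langle h_t\rangle=\langle\delta'\circ b_t\rangle\prec k^{-2}$ and $\langle a_t\circ h_t\rangle\prec\theta/k$. Thus $\kappa_t-1\prec\theta/k$.

For the matrices, we have $\|a\circ h\|_F\prec\theta k^{-1/2}$ and $\|h\|\le2\|\delta\|+2\theta\|b\|$, together with the symmetric bounds. Insert these into $a=\alpha-h-a\circ h$ and its counterpart for $b$. This gives first $\|a\|+\|b\|\prec k^{-1/2}$, and then the bounds on $\|h\|$ and $\|a-\alpha\|$. Finally, $\|h\|_F\le2\|\delta\|+2\|K\|_F\|b\|\prec k^{-1/2}$. ∎

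Take $v_t=(1+a_t)/\sqrt{\kappa_t}$ and $w_t=(1+b_t)/\sqrt{\kappa_t}$. Up to adding a function of $x$ and a function of $y$, the matrix $\frac N2G$ equals
$$\Gamma(c)=\frac N2\sum_t\frac{p_t}{\kappa_t}a_tb_t^\top.$$
The next lemma shows that $\Gamma(c)$ is almost affine in $c$. Put $e(c)=\Gamma(c)-z+\tilde c$.

**Lemma 5.4.** *For $c\in\mathcal B$, we have $\|e(c)\|_F\prec\sqrt k$. If $\theta\prec k^{-1/2}$, then also*
$$\big\|e(c)+\tfrac12(F_X\tilde c+\tilde cF_Y)\big\|_\infty\prec k^{-1/2}.$$

*Proof.* By (4), we have $a+Kb=\alpha-\nu$ and $b+K'a=\beta-\nu'$, where
$$\nu_t=\delta+(1-\kappa_t)h_t+a_t\circ h_t$$
and $\nu'_t$ is defined symmetrically. The matrices $U=(I-KK')^{-1}$ and $U'=(I-K'K)^{-1}$ are symmetric, and they differ from the identity by $O(\theta^2)$ in operator norm. Solving the linear system gives
$$ab^\top=U\,W(\alpha-\nu,\beta-\nu')\,U',\qquad W(f,g):=(f-Kg)(g-K'f)^\top.$$
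Since $\alpha\alpha^\top=(\Pi_X+F_X)/k$ and $\beta\beta^\top=(\Pi_Y+F_Y)/m$,
$$\tfrac N2W(\alpha,\beta)=\tfrac N2\alpha\beta^\top-\tilde c-\tfrac12(F_X\tilde c+\tilde cF_Y)+\tfrac12(1\delta'^\top+\delta1^\top)+\tfrac12\tilde c\,\beta\alpha^\top\tilde c.\tag{5}$$

*Frobenius norm.* Since $\|\tilde c\|_F\prec k$, it follows from (3) that (5) equals $z-\tilde c$ up to $O_\prec(\sqrt k)$.

By Lemma 5.3, $\|\nu\|_F,\|\nu'\|_F\prec k^{-1}$. Subtracting $\nu,\nu'$ from $\alpha,\beta$ therefore changes each of $\alpha\alpha^\top$, $\alpha\beta^\top$ and $\beta\beta^\top$ by $O_\prec(k^{-3/2})$. It changes $NW$ by $O_\prec(\sqrt k)$.

The factors $U,U'$ contribute $O_\prec(k\theta^2)$. The factors $1/\kappa_t$ contribute $O_\prec(N\|a\|_F\|b\|\theta/k)=O_\prec(\theta\sqrt k)$. This proves the first claim.

*Entries.* Let $\theta\prec k^{-1/2}$. The last two terms of (5) have entries $\prec k^{-1/2}$. The factors $1/\kappa_t$ change each entry of $\Gamma(c)$ by $O_\prec(\theta)$. By the previous step, $N\|W(\alpha-\nu,\beta-\nu')\|\prec\sqrt k$. So $U,U'$ change each entry by $O_\prec(\theta^2\sqrt k)$. It remains to treat $\nu$ and $\nu'$.

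The rows of $h$ and of $a-\alpha$ have norm $\prec k^{-1}$. Also,
$$h_t-K\beta_t=\delta+(1-\kappa_t)h_t+K(b_t-\beta_t),$$
so
$$\text{the rows of }h-K\beta\text{ have norm}\prec k^{-3/2}.\tag{6}$$
By the Cauchy–Schwarz inequality,
$$\nu_t=\delta+\alpha_t\circ K\beta_t+\nu''_t,\qquad\sum_tp_t|\nu''_t(x)|\prec k^{-2}.$$

Consider an entry of $\nu\alpha^\top$ or $\nu\beta^\top$. The summand $\delta$ contributes $O_\prec(k^{-3})$, and $\nu''$ contributes $O_\prec(k^{-5/2})$. The middle summand contributes a linear combination of the sums in Lemma 3.2(5). Its coefficients form a row of $K$, which has $\ell^1$-norm at most $3$. So this contribution is also $\prec k^{-5/2}$.

The same bounds hold for $\nu'$. The rows of $\nu$ and $\nu'$ have norm $\prec k^{-3/2}$, so the terms quadratic in $\nu,\nu'$ are $\prec k^{-3}$.

Thus each entry of $\alpha\alpha^\top$, $\alpha\beta^\top$ and $\beta\beta^\top$ changes by $O_\prec(k^{-5/2})$. Multiplication by $K$ on the left, or by $K'^\top$ on the right, increases $\|\cdot\|_\infty$ by at most a factor $3$. Hence the entries of $NW$ change by $O_\prec(k^{-1/2})$. ∎

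### 5.3. Shape and uniqueness of the optimizer

**Theorem 5.5.** *Assume (A) and $n\ge k^{2-o(1)}$. With overwhelming probability, the optimizer $Q^*$ is unique, its support is $\mathcal T\times\operatorname{supp}Q^*(X,Y)$, and*
$$NQ^*(x,y)=(z_{xy}-\tau+r_{xy})_+\qquad\text{with }\|r\|_\infty\prec k^{-1/2}.$$

*Proof.* Consider the continuous map
$$c\mapsto\operatorname{pr}(c+\Gamma(c))=\operatorname{pr}(z+e(c)).$$
Projections are 1-Lipschitz. By Lemma 5.4, the image of $\mathcal B$ lies within Frobenius distance $O_\prec(\sqrt k)$ of $c^1$, and hence in $\mathcal B$. Brouwer's theorem gives a fixed point $c$. It satisfies $\|c-c^1\|_F\prec\sqrt k$, and so $\theta\prec k^{-1/2}$.

*Shape.* We have $\|F_X\tilde c\|,\|\tilde cF_Y\|\prec1$. By Lemma 5.4, the rows and columns of $e=e(c)$ have Euclidean norm $\prec1$. Lemma 5.2 gives
$$c=(z+e-\tau-\omega)_+,\qquad\|\omega\|_\infty\prec k^{-1/2}.$$
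So the rows and columns of $c-c^0$ also have Euclidean norm $\prec1$. The entries of $F_X(c-c^0)$ and $(c-c^0)F_Y$ are therefore $\prec k^{-1/2}$. Lemma 5.1(3) and Lemma 5.4 now give
$$\|e\|_\infty\prec k^{-1/2}.\tag{7}$$
Put $r=e-\omega$.

*Optimality.* Let $q=c/N$. The equation $c=\operatorname{pr}(c+\Gamma(c))$ implies that $G(x,y)\le\lambda_x+\mu_y$ for some $\lambda,\mu$, with equality where $q>0$. Both $q$ and $q\circ G=Q_c(X,Y)$ have marginals $P(X)$ and $P(Y)$. Hence
$$\sum_{x,y}q\,(G-1)^2=\sum_{x,y}q\,(G-1)(\lambda_x+\mu_y-1)=0.$$
So $G(x,y)=\lambda_x+\mu_y=1$ on the support of $q$.

This support contains all heavy entries. By Lemma 5.1(2), it is a connected bipartite graph on $\mathcal X\sqcup\mathcal Y$. Thus $\lambda_x+\mu_y=1$ everywhere. By Lemma 2.1, $Q^*=Q_c$ is an optimizer, and its $(X,Y)$-marginal is $q$.

*Uniqueness.* Let $Q'$ be an optimizer, and let $f^\top$ be a row of $Q'(X,Y)-q$. The $X$-marginals agree, so $f^\top1=0$. By Lemma 2.1 and the equality of the $(T,X)$-marginals, $f^\top w_t=0$ for all $t$. Hence $f^\top b=0$. On the other hand,
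$$\|f^\top\beta\|^2=\frac{f^\top(\Pi_Y+F_Y)f}m\ge\frac{\|f\|^2}{2m},\qquad\|b-\beta\|\prec k^{-1}.$$
So $f=0$, and $Q'=Q^*$ by Lemma 2.1. ∎

*Remark 5.6.* Let $Q_0$ be the element of $\Delta_P$ under which $X$ and $Y$ are independent given $T$. By (3),
$$z_{xy}=\tfrac12N^2\big(Q_0(x,y)-P(x)P(y)\big)+O_\prec(k^{-1}).$$
The optimizer thus amplifies the dependence between the sources under $Q_0$ by the factor $N/2$. It then shifts the result and cuts it off at zero.

## 6. Support and shared information

Let $\varphi$ be the standard normal density, and let $\bar\Phi(u)=\int_u^\infty\varphi$.

**Theorem 6.1.** *Assume (A), and put $s=2n/N-\log N+\frac12\log\log N$. Then*
$$\Pr(\text{some optimizer lies in the interior of }\Delta_P)-\exp\Big(-\frac{e^{-s}}{2\sqrt\pi}\Big)\longrightarrow0.$$

*Proof.* Passing to subsequences, we may assume that $\log n/\log k$ converges and that $s$ converges in $[-\infty,\infty]$. If the first limit is less than $2$, then $s\to-\infty$, and Theorem 4.1 applies. Otherwise Theorem 5.5 applies, and we may assume $\|r\|_\infty\le k^{-2/5}$.

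If $Q^*$ has full support, then $\min z\ge-1-k^{-1/3}$, because $\tau\ge-1$.

Conversely, suppose that $\min z\ge-1+k^{-1/3}$. If $\tau\ge-1+2k^{-2/5}$, then $NQ^*(x,y)<z_{xy}+1$ for all $x,y$. This is impossible, since both sides have average $1$. So $\tau<-1+2k^{-2/5}$, and $Q^*$ has full support.

It therefore suffices to estimate $\Pr\big(\min Z\ge(-1\pm k^{-1/3})/\sigma\big)$. We use the following case of a theorem of Chernozhukov, Chetverikov and Kato [5, Proposition 2.1]. Let $V_1,\dots,V_n$ be i.i.d. centered vectors in $\mathbb R^N$ whose coordinates have variance at least $\frac12$. Let $L\ge1$ satisfy
$$\mathbb E|V_{tj}|^3\le L,\qquad\mathbb EV_{tj}^4\le L^2,\qquad\mathbb E\|V_t\|_\infty^4\le2L^4.$$
Then $n^{-1/2}\sum_tV_t$ and the centered Gaussian vector with the same covariance assign the same probability to each box, up to an error
$$O\Big(\big(L^2n^{-1}\log^7(Nn)\big)^{1/6}+\big(L^2n^{-1/2}\log^3(Nn)\big)^{1/3}\Big).$$

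In our case $\|V_t\|_\infty\prec1$, so we can take $L=k^{1/100}$, and the error tends to zero. By Lemma 3.1, the Gaussian matrix is $\sqrt\gamma\,\Pi_X\Xi\Pi_Y$, where $\Xi$ has independent standard normal entries. It differs from $\Xi$ by $O_\prec(k^{-1/2})$ in each entry.

Up to $o(1)$, the probability in the theorem thus lies between two numbers of the form
$$(1-\bar\Phi(u))^N,\qquad u=\sigma^{-1}\big(1+O(k^{-1/3})\big)+O(k^{-1/3}).$$
Here $\sigma^{-2}=2\log N-\log\log N+2s$. For bounded $s$,
$$N\bar\Phi(u)\sim\frac{Ne^{-u^2/2}}{u\sqrt{2\pi}}\sim\frac{e^{-s}}{2\sqrt\pi}.$$
The cases $s\to\pm\infty$ follow by monotonicity of $\bar\Phi$. ∎

The same kind of limit law is known for the largest entry of a sample correlation matrix [8]. Theorem 5.5 is what reduces our problem to such a question.

**Theorem 6.2.** *Assume (A) and $n/N\to\rho\in(0,\infty)$. Let $u$ be the unique solution of $\varphi(u)-u\bar\Phi(u)=2\sqrt\rho$. Then, in probability,*
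$$\frac{|\operatorname{supp}Q^*|}{nN}\to\bar\Phi(u),\qquad n\cdot SI\to\frac{\bar\Phi(u)}4+\frac{u\sqrt\rho}2+\rho.$$

*Proof.* We have $\sigma\to\sigma_0=1/(2\sqrt\rho)$. For a standard normal variable $\Xi$, the function $\mathbb E(\Xi-u)_+=\varphi(u)-u\bar\Phi(u)$ decreases strictly from $\infty$ to $0$. The central limit theorem and uniform integrability give $\tau\to\sigma_0u$. The first claim follows from Theorem 5.5 and Lemma 3.2(6).

For the second claim, let $c$ be the fixed point from the proof of Theorem 5.5. By (1) and (4), and since $\|\delta\|_\infty,\|\delta'\|_\infty\prec k^{-3/2}$,
$$SI=\sum_tp_t\Big[\big\langle(1+\alpha_t)\circ\log(1+h_t)\big\rangle+\big\langle(1+\beta_t)\circ\log(1+h'_t)\big\rangle+\log\kappa_t\Big]+O_\prec(k^{-3}).$$
Insert $1+\alpha_t=(1+a_t)\circ(1+h_t)$, and expand $(1+h)\log(1+h)=h+h^2/2+O(|h|^3)$. Since $\langle(1+a_t)\circ h_t\rangle=1-\kappa_t$ and $\kappa_t-1\prec k^{-3/2}$, Lemma 5.3 gives
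$$SI=\sum_tp_t(1-\kappa_t)+\frac{\|h\|_F^2}{2m}+\frac{\|h'\|_F^2}{2k}+O_\prec(k^{-5/2}).$$
By (3) and (6), both $\|h\|_F^2/m$ and $\|h'\|_F^2/k$ equal $\langle\tilde c\circ\tilde c\rangle/N+O_\prec(k^{-5/2})$.

The normalization of $Q_c(X,Y|t)$ reads
$$\kappa_t(1-\kappa_t)=\langle\tilde c\circ a_tb_t^\top\rangle+\langle\delta\circ a_t\rangle+\langle\delta'\circ b_t\rangle.$$
Sum this with the weights $p_t/\kappa_t$. The entries of $\sum_tp_ta_t/\kappa_t$ and $\sum_tp_tb_t/\kappa_t$ are $\prec k^{-1}$, so the last two terms contribute $O_\prec(k^{-5/2})$. By (7), the first contributes
$$\tfrac2N\langle\tilde c\circ\Gamma(c)\rangle=\tfrac2N\langle\tilde c\circ(z-\tilde c)\rangle+O_\prec(k^{-5/2}).$$
Altogether,
$$N\cdot SI=\langle2\tilde c\circ z-\tilde c\circ\tilde c\rangle+O_\prec(k^{-1/2}).$$

Let $C=\sigma_0(\Xi-u)_+$. Then $\mathbb EC=1$, $\ \mathbb E[C\sigma_0\Xi]=\sigma_0^2\bar\Phi(u)$ and $\mathbb EC^2=\sigma_0^2\bar\Phi(u)-\sigma_0u$. By Theorem 5.5 and Lemma 3.2(6),
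$$N\cdot SI\to\mathbb E\big[2(C-1)\sigma_0\Xi-(C-1)^2\big]=\sigma_0^2\bar\Phi(u)+\sigma_0u+1.$$
Multiplying by $\rho$ gives the claim. ∎

## 7. Examples

*Example 7.1 (The size of the support).* The limits in Theorem 6.2 take the following values, rounded.

| $\rho$ | $u$ | fraction of states in the support | $n\cdot SI$ |
|---|---|---|---|
| $1/100$ | $0.49$ | $0.311$ | $0.112$ |
| $1/(8\pi)$ | $0$ | $0.500$ | $0.165$ |
| $1/4$ | $-0.90$ | $0.816$ | $0.229$ |
| $1$ | $-1.99$ | $0.977$ | $0.249$ |

At $n=N$, the optimizer already uses almost 98% of the states. Filling in the remaining ones takes the additional factor $\frac12\log N$. As $\rho\to\infty$, the last column tends to $\frac14$.

*Example 7.2 (The size of the information terms).* In the setting of Theorem 6.2, Lemma 3.2 gives $I(T:X)\sim1/(2k)$. Hence $UI(T:X\setminus Y)\sim1/(2k)$, and symmetrically $UI(T:Y\setminus X)\sim1/(2m)$, while $SI$ has order $k^{-2}$. Almost all the information in each source is unique.

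## 8. Conclusions

For sources of comparable size and a polynomially growing target, interior optimizers of a uniformly random distribution appear at $|\mathcal T|\sim\frac12N\log N$. For $|\mathcal T|\ge N^{1-o(1)}$, the optimizer is unique with high probability. Its marginal is then approximately a truncated covariance matrix, and the threshold is the point at which the truncation stops removing entries.

Several cases are not covered. For $|\mathcal T|\le N^{1-\epsilon}$, we have excluded full support, but we have neither determined the size of the support nor proved uniqueness. Assumption (A) excludes sources of very different sizes. It also excludes bounded targets, and in particular the binary target of the experiments in [12].
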